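# Bernstein–von Mises theorems and credible bands for rescaled squared exponential priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the asymptotic shape of the posterior for the rescaled squared exponential prior in density estimation, classification and random design regression on a cube. The dimension and the Hölder smoothness of the truth are arbitrary, and the length scale lies in a polynomial range. The posterior is close to a Gaussian process in the uniform norm. On interior cubes we obtain its exact worst-case uniform contraction rate. Under undersmoothing, the posterior and the sampling law of its mean have the same band-limited local limit at interior points. Pointwise credible intervals then attain their nominal coverage. Under slightly stronger undersmoothing, interior credible bands have an explicit, larger limiting coverage. For self-similar truths we also treat length scales chosen from the data. The proofs rest on an exponential localization bound for the conditioned process, valid for every design.

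## 1. Introduction

The centered Gaussian process $W$ with covariance $\mathbb EW_sW_t=\exp(-|s-t|^2)$ is a standard prior model for an unknown function. In applications it carries a length scale $c$, so that the prior is the law of $t\mapsto W_{t/c}$. Van der Vaart and Van Zanten [20] justified this practice. In density estimation, regression and classification they showed that a suitable sequence $c_n\to0$ gives the minimax contraction rate for $\alpha$-smooth functions, up to a logarithmic factor. Random length scales were treated in [21], and other covariances in, for instance, [9]. Such theorems place the posterior in a Hellinger or $L_2$-ball. They do not say whether the error bars computed from it can be trusted.

Cox [8] and Freedman [10] showed that the spread of a Gaussian posterior need not match the sampling variability of its center. For priors with polynomially decaying eigenvalues, pointwise credible intervals typically miss their nominal level even when the bias is negligible ([15], [22]). Exact agreement is known in weak norms [5] and for priors that are nearly flat on a finite-dimensional sieve ([2], [23]). Uniform contraction rates are available for wavelet priors [4] and in conjugate regression ([22], [24]). For the squared exponential prior, the closest work is that of Hadji and Szabó [13]. They study $L_2$-credible balls for a diagonal version of the prior in the white noise model. We know of no distribution theory, local or uniform, for the process itself in a nonconjugate model.

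This paper provides such a theory on $D=[0,1]^d$, for every $d\ge1$ and every smoothness $\alpha>0$. Throughout we assume, for a fixed but arbitrarily small $\eta>0$, that

$$n^{-1/d+\eta}\le c\le n^{-\eta}.\tag{1.1}$$

The results are expressed through

$$\ell=\log(nc^d),\qquad h=\frac{c}{2\sqrt\ell},\qquad L_n=\begin{cases}\log\log n,&d=1,\\(\log n)^{(d-1)/2},&d\ge2.\end{cases}\tag{1.2}$$

We first couple the posterior to a Gaussian process, uniformly on $D$. Away from the boundary, the mean of this process is close to a kernel estimator that retains the frequencies below $1/h$ and removes the others. On an interior cube, the worst-case uniform contraction rate over a Hölder ball is exactly

$$L_nh^\alpha+\sqrt{\frac{\log n}{nh^d}}.$$

No length scale in the range (1.1) therefore attains the uniform minimax rate. At least a factor $L_n^{d/(2\alpha+d)}$ is lost.

The sharp frequency cutoff is favourable for uncertainty quantification. If $nh^{2\alpha+d}L_n^2\to0$, then near an interior point the centered posterior and the error of the posterior mean converge to the *same* process. For $d=1$ its covariance is $\sin(s-t)/(s-t)$. Pointwise credible intervals thus have asymptotically exact coverage.

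Bands are sensitive to a relative difference of order $1/\log n$ between the two variances. If $c=n^{-\theta+o(1)}$ and $nh^{2\alpha+d}L_n^2\log n\to0$, a standardized band of credibility $1-\gamma$ on an interior cube has limiting coverage

$$(1-\gamma)^{\exp\left(-d^2\theta/(2-2d\theta)\right)}.\tag{1.3}$$

For the length scale recommended in [20], the intervals are asymptotically exact uniformly over the Hölder ball if and only if $\alpha>3/2$. For $\alpha>5/2$ the bands have limiting coverage $(1-\gamma)^{\exp(-1/(4\alpha))}$.

Finally we let the data choose $c$ within (1.1), by marginal likelihood or by a hyperprior. For self-similar truths whose optimal scale lies inside this range, both methods select $h\asymp(\log n/n)^{1/(2\alpha+d)}$. The empirical Bayes standard deviation then understates the root mean square error by a factor of order at least $\sqrt{\log n}$, in line with [13]. The credible band nevertheless has the minimax width, and it covers the truth after inflation by a multiple of $L_n$.

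The main tool is Lemma 2.2. It shows that, whatever the design, the covariance of the conditioned process decays exponentially at the scale $c\sqrt{\log n}$. Its proof adapts the exponential weights of Combes and Thomas [7]. Equivalent kernels go back to Silverman [18], and their sinc-like form for squared exponential regression was derived in a continuum approximation by Sollich and Williams [19]. We do not determine the sharp behaviour at the boundary of $D$, where our bounds hold only up to powers of $\log n$.

Section 2 studies the prior conditioned on a Gaussian likelihood. The theorems on the actual posterior are stated and proved in Section 3.

We write $\|\cdot\|_A$ for the uniform norm on $A$ and $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$. The set $J$ is a fixed closed cube in $(0,1)^d$. The true function $w_0$ belongs to the ball of radius $M$ in $C^\alpha(D)$. It is extended to $\mathbb R^d$ with bounded Hölder norm and support in a fixed compact set. Unless stated otherwise, bounds and limits are uniform in $w_0$ and in $c$ satisfying (1.1), and $n$ is large. The symbol $\lesssim$ means inequality up to a constant, and $\preccurlyeq$ means inequality up to a fixed power of $\log n$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. The constant $\kappa>0$ may decrease from line to line. We put

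$$\varepsilon=c^\alpha+(nc^d)^{-1/2},$$

so that $\varepsilon\le n^{-\kappa}$, and we note that $\ell\asymp\log n$. For a kernel $G$ and a signed measure $\nu$, let $G\nu=\int G(\cdot,y)\,d\nu(y)$. We fix an even Schwartz function $\varphi$ whose Fourier transform is $1$ for $|\lambda|\le1/4$ and $0$ for $|\lambda|\ge1/2$, and write $\varphi_t=t^{-d}\varphi(\cdot/t)$. The standard inequalities of Anderson, Bernstein, Borell, Dudley and Slepian can be found in [12].

## 2. Conditioned prior processes

### 2.1. The models and their linearization

In *regression* and *classification* we observe i.i.d. pairs $(X_i,Y_i)$, where $X_i$ has a fixed, positive, Hölder continuous density $g$ on $D$. Given $X_i$, the response is $N(w(X_i),1)$ in the first model and Bernoulli with log-odds $w(X_i)$ in the second. Put $\psi(v)=v^2/2$ and $\psi(v)=\log(1+e^v)$, respectively. Let $\rho$ be the empirical measure of the $X_i$, let $\omega=g\,\psi''(w_0)$, and set $u=w$.

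In *density estimation* the $X_i$ are i.i.d. with density $p_w=e^w/\int_De^w$. Here $w_0=\log p_0$, and the results of Section 3 refer to the normalized function $\log p_w$. Put $Y_i=1$, $\psi=\exp$ and $\omega=p_0$, and let $\rho$ be Lebesgue measure on $D$. Set $u=w+a$, where the auxiliary intercept $a$ has Lebesgue measure as its prior.

In all three models $w$ has the prior $W_{\cdot/c}$, and we weight the prior of $u$ by

$$\exp\Big(\sum_iY_iu(X_i)-n\int\psi(u)\,d\rho\Big).$$

In density estimation, the substitution $U=ne^a\int e^w$ shows that this gives $w$ its correct posterior, with $U$ an independent Gamma$(n,1)$ variable. Moreover, $\log p_w=u-\log(U/n)$.

Define

$$\mu=\psi''(w_0)\rho,\qquad \zeta=\frac1n\sum_iY_i\delta_{X_i}-\psi'(w_0)\rho .$$

Then $\mu(D)\le1$ and $\mu\asymp\rho$. With $v=u-w_0$, the weight divided by its value at $w_0$ is

$$\exp\Big(n\int v\,d\zeta-\frac n2\|v\|_\mu^2-n\int F(x,v(x))\,d\rho(x)\Big).\tag{2.1}$$

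The Taylor remainder $F$ satisfies $F(x,0)=0$ and $|\partial_vF(x,v)|\lesssim v^2$ for $|v|\le1$.

Let $k=\lceil\log n\rceil$. Let $E_n$ be the event that $\max_i|Y_i|\le\log n$ and that

$$\Big|\mu(I)-\int_I\omega\Big|\le(\log n)^2\sqrt{|I|/n},\tag{2.2}$$

$$\Big|\int_IP\,d\zeta\Big|\le(\log n)^{C}\sqrt{|I|/n}\;\|P\|_I\tag{2.3}$$

for all dyadic cubes $I\subset D$ of volume $|I|\ge n^{-1+d\eta/2}$ and all polynomials $P$ of degree at most $k$. For large $C$, the complement of $E_n$ has negligible probability. This follows from Bernstein's inequality and a union bound, applied in (2.3) to the tensor Legendre basis of each cube. The event does not depend on $c$.

Deleting $F$ from (2.1) produces a Gaussian measure $\Pi^G$. Until Lemma 2.6 we study it with the intercept set to zero.

Write $K(x,y)=K(x-y)=\exp(-|x-y|^2/c^2)$. The spectral measure of this covariance is $S=N(0,2c^{-2}I_d)$. Its reproducing kernel Hilbert space $\mathbb H$ on $\mathbb R^d$ has norm

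$$\|f\|_{\mathbb H}^2=(2\pi)^{-d}\int|\hat f|^2/\hat K,\qquad \hat K(\lambda)=\pi^{d/2}c^de^{-c^2|\lambda|^2/4}.\tag{2.4}$$

The covariance $\Sigma$ of $\Pi^G$ is the reproducing kernel of the square norm $\|f\|_{\mathbb H}^2+n\|f\|_\mu^2$. The kernel $G=n\Sigma$ satisfies

$$G(x,y)+n\int K(x,z)G(z,y)\,d\mu(z)=nK(x,y).\tag{2.5}$$

Put $Rw=w-G(w\mu)$. A draw from $\Pi^G$ then has the form

$$u^G=w_0-Rw_0+G\zeta+Z,\tag{2.6}$$

where $Z$ is centered Gaussian with covariance $\Sigma$.

### 2.2. Localization

As in Lemma 2.3 of [20], we use that elements of $\mathbb H$ are locally almost polynomial.

**Lemma 2.1.** *There is a negligible sequence $o_n$ such that, on $E_n$, every $u=f+a$ with $f\in\mathbb H$ and $a\in\mathbb R$ satisfies*

$$c\|\nabla u\|_D\preccurlyeq\|u\|_D+o_n\|f\|_{\mathbb H},\qquad \|u\|_D\preccurlyeq c^{-d/2}\|u\|_\mu+o_n\|f\|_{\mathbb H}.$$

*Proof.* By the Cauchy–Schwarz inequality in $L_2(S)$, directional derivatives of $f$ of order $j$ are bounded by $\|f\|_{\mathbb H}(2/c)^j\sqrt{j!}$. Let $I$ be a dyadic cube with side in $(c/2,c]$. On $I$, the Taylor polynomial $P$ of degree $k$ therefore approximates $u$, together with its gradient, up to a negligible multiple of $\|f\|_{\mathbb H}$.

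Markov's inequality for polynomials gives $c\|\nabla P\|_I\lesssim k^2\|P\|_I$, which proves the first bound. It also shows that $|P|\ge\|P\|_I/2$ on a dyadic subcube with side of order $c/k^2$. By (2.2) this subcube has $\mu$-measure of order $(c/k^2)^d$. The second bound follows. □

The next lemma needs neither (1.1) nor any regularity of the design.

**Lemma 2.2.** *Let $\mu$ be any compactly supported measure of mass at most one, and let $c>0$ and $n\ge3$. For all $x,y\in\mathbb R^d$,*

$$|\Sigma(x,y)|\le10\big(\Sigma(x,x)^{1/2}+n^{-2}\big)\exp\Big(-\frac{|x-y|}{2c\sqrt{\log n}}\Big).$$

*Proof.* By translation we may take $x=0$. Put $f=G(0,\cdot)$ and $\nu=\delta_0-f\mu$, so that $f=nK\nu$ by (2.5). For a vector $a$ of length $1/(2c\sqrt{\log n})$, define

$$d\nu_a(y)=e^{a\cdot y}d\nu(y),\qquad A=\int e^{2a\cdot y}f(y)^2d\mu(y),\qquad Q=\int|\hat\nu_a|^2dS .$$

Completing the square gives

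$$e^{a\cdot t}K(t)=e^{c^2|a|^2/4}K(t-c^2a/2),\tag{2.7}$$

and the prefactor lies in $[1,2]$. Integrating $e^{2a\cdot y}f(y)$ against $\nu$ yields

$$f(0)-A=n\iint e^{a\cdot(y-z)}K(y-z)\,d\nu_a(y)\,d\nu_a(z)=ne^{c^2|a|^2/4}\int\cos\Big(\frac{c^2a\cdot\lambda}2\Big)|\hat\nu_a(\lambda)|^2dS(\lambda).$$

Under $S$, the argument of the cosine is centered normal with variance $1/(8\log n)$. Thus the cosine exceeds $1/2$ outside a set of $S$-measure at most $2n^{-4}$. Also $|\hat\nu_a|^2\le2+2A$. It follows that

$$A+\frac n2Q\le f(0)+12n^{-3}(1+A),$$

and hence $Q\le2\Sigma(0,0)+24n^{-4}$. A second application of (2.7) gives

$$\Sigma(0,y)=K\nu(y)=e^{-a\cdot y}e^{c^2|a|^2/4}\,K\nu_a(y-c^2a/2).$$

Since $|K\nu_a|\le Q^{1/2}$ everywhere, it remains to choose $a$ in the direction of $y$. □

**Lemma 2.3.** *On $E_n$, uniformly in $x,x',y\in D$,*

$$\int|G(x,z)|\,d\mu(z)\preccurlyeq1,\qquad \operatorname{var}Z(x)\preccurlyeq\frac1{nc^d},\qquad \operatorname{var}\big(Z(x)-Z(x')\big)\preccurlyeq\frac{|x-x'|^2}{nc^{d+2}}.$$

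*Furthermore, with $\beta=(\alpha\wedge1)/2$,*

$$|f(x)|\preccurlyeq A,\qquad |f(x)-f(x')|\preccurlyeq A\,(|x-x'|/c)^\beta\tag{2.8}$$

*in each of the following cases: $f=G(\cdot,y)$ with $A=c^{-d}$; $f=G\zeta$ or $f=R1$ with $A=(nc^d)^{-1/2}$; and $f=Rw_0$ with $A=\varepsilon$.*

*Proof.* The variance bounds follow by applying Lemma 2.1 to the unit ball of the reproducing kernel Hilbert space of $\Sigma$. They imply (2.8) for $G(\cdot,y)$.

By Lemma 2.2, $G(x,z)$ is negligible when $|x-z|>c\log^2n$. The remaining points $z$ lie in $\preccurlyeq1$ dyadic cubes with side of order $c$. Together with (2.2), this bounds $\int|G(x,z)|\,d\mu(z)$. Since $\|G(x,\cdot)\|_{\mathbb H}\le n$, on each of these cubes $G(x,\cdot)$ differs negligibly from a polynomial of degree $k$. Thus (2.3) gives $\|G\zeta\|_D\preccurlyeq c^{-d}\sqrt{c^d/n}$.

If $|\chi|\lesssim c^{-d}$, then Lemma 2.2 gives, for $x\in D$,

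$$|R(K*\chi)(x)|=\Big|\int\Sigma(x,z)\chi(z)\,dz\Big|\preccurlyeq(nc^d)^{-1/2}.$$

By (2.4), both the constant $1$ and $w_1=\varphi_c*w_0$ have the form $K*\chi$, and $\|w_1\|_{\mathbb H}^2\lesssim c^{-d}$. The difference $w_0-w_1$ has uniform norm $O(c^\alpha)$ and $\beta$-Hölder seminorm $O(c^{\alpha-\beta})$. This proves the uniform bounds for $R1$ and $Rw_0$.

Finally, each of $G\zeta$, $R1$ and $Rw_0-(w_0-w_1)$ is a constant plus an element of $\mathbb H$ of norm $\preccurlyeq n$. The first inequality of Lemma 2.1 gives their moduli of continuity. □

### 2.3. The equivalent kernel

For a number $\omega$ in a fixed compact subset of $(0,\infty)$, put

$$m_\omega(\lambda)=\frac{n\omega\hat K(\lambda/h)}{1+n\omega\hat K(\lambda/h)}=\Big(1+\frac{e^{\ell(|\lambda|^2-1)}}{\pi^{d/2}\omega}\Big)^{-1}.$$

Let $q_\omega$ have Fourier transform $m_\omega$, and write $q_{\omega,h}=h^{-d}q_\omega(\cdot/h)$. We omit $\omega$ when it is clear. Both $m$ and $m^2$ converge to the indicator of the unit ball, in $L_1$ with any polynomial weight.

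**Lemma 2.4.** *The following hold uniformly in $\omega$.*

(i) *For every $j$, the functions $q$, $\nabla q$, $q*q$ and $\partial_\omega q$ are $O((1+|t|/\ell)^{-j})$.*

(ii) $\|q\|_1\asymp L_n$.

(iii) $\int m^2\big/\int m=1-d/(2\ell)+o(1/\ell)$.

(iv) $\|q_h*w_0-w_0\|_{\mathbb R^d}\lesssim L_nh^\alpha+(nc^d)^{-2/3}$.

*Proof.* Derivatives of $m$ of order $j\ge1$ are bounded by a multiple of $\ell^j(1+|\lambda|)^jm(1-m)$. Also

$$\omega\,\partial_\omega m=m(1-m)\lesssim\exp\big(-\ell\,\big||\lambda|^2-1\big|\big).$$

Integration by parts gives (i). The same bounds show that derivatives of order $d$ have $L_2$-norm $O(\ell^{d-1/2})$. By Plancherel's identity and the Cauchy–Schwarz inequality, $\int_{|t|>\ell}|q|\lesssim\ell^{(d-1)/2}$.

For the range $|t|\le\ell$, view $m$ as a function of the radius. Write $m(\lambda)=\int1\{|\lambda|\le y\}\,dP(y)$, where $dP(y)=2\ell y\,m(y)(1-m(y))\,dy$. This measure has mass $1-O(e^{-\ell})$, and $\int|y-1|(1+y)^d\,dP\lesssim1/\ell$. Thus $q(t)=\int y^dq_\infty(yt)\,dP(y)$, where $q_\infty$ is the inverse Fourier transform of the indicator of the unit ball. The asymptotics of Bessel functions give

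$$|t|^{(d+1)/2}q_\infty(t)=C_d\cos\big(|t|-(d+1)\pi/4\big)+O\big(1/(1+|t|)\big),\qquad C_d>0.$$

Hence $|t|^{(d+1)/2}q(t)$ is bounded, and for $|t|\ge1$ it equals the same cosine term up to $O(|t|/\ell+1/|t|)$. Integration over $|t|\le\ell$ gives the upper bound in (ii). Integration over $C\le|t|\le\ell/C$, with $C$ large, gives the lower bound.

Let $V_d$ be the volume of the unit ball. Then $\int m\to V_d$, and the formula for $P$ shows that $\int m(1-m)\sim dV_d/(2\ell)$. This is (iii).

For (iv), split $w_0$ into $\varphi_h*w_0$ and a remainder of size $O(h^\alpha)$. Apply (ii) to the remainder. For the first part, note that $(1-m)\hat\varphi$ and its derivatives are $\preccurlyeq e^{-3\ell/4}$. The same bound then holds for the $L_1$-norm of its inverse transform. □

**Lemma 2.5.** *Let $x\in D$ have distance at least $2\sqrt c$ from the boundary, and let $\omega=\omega(x')$ for some $x'$ with $|x'-x|\le\sqrt c$. On $E_n$, uniformly in such $x,x'$ and in $y\in D$,*

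$$\begin{aligned}G(x,y)&=\omega^{-1}q_h(x-y)+O(n^{-\kappa}c^{-d}),\\ G\zeta(x)&=\omega^{-1}q_h*\zeta(x)+O(n^{-\kappa}(nc^d)^{-1/2}),\\ Rw_0(x)&=w_0(x)-q_h*w_0(x)+O(n^{-\kappa}\varepsilon),\\ R1(x)&=O(n^{-\kappa}(nc^d)^{-1/2}).\end{aligned}$$

*Proof.* By (2.5), each function $f$ on the left solves $f+nK(f\mu)=w$. Here $w$ equals $nK(\cdot,y)$, $nK\zeta$, $w_0$ and $1$, respectively. Add $n\omega K*f$ to both sides and convolve with $\delta_0-q_h$. The definition of $m$ gives

$$f(x)-(w-q_h*w)(x)=\frac1\omega\int q_h(x-z)f(z)\,\big(\omega\,dz-d\mu(z)\big).$$

We show that the right side is $O(n^{-\kappa}A)$, with $A$ as in (2.8). Since $|f|\preccurlyeq n$ on $\mathbb R^d$, Lemma 2.4(i) shows that the region $|z-x|>\sqrt c$ contributes negligibly. Cover the rest by dyadic cubes $I$ with side of order $cn^{-\eta/4}$. By (2.2) and the Hölder continuity of $\omega(\cdot)$, we have $|\mu(I)-\omega|I||\le n^{-\kappa}|I|$.

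On each $I$, the function $q_h(x-z)f(z)$ is

$$\preccurlyeq Ah^{-d}\big(1+|x-z|/(h\ell)\big)^{-d-1}.$$

By (2.8) and Lemma 2.4(i), its oscillation on $I$ is at most $n^{-\kappa}$ times this envelope. The envelope has integral $\preccurlyeq A$, and summing over the cubes proves the claim. For the last formula, use in addition that $1-m(0)\lesssim1/(nc^d)$. □

The statements about $G$ and $Z$ in Lemmas 2.3 and 2.5 use only the design condition (2.2). We now restore the intercept.

**Lemma 2.6.** *In density estimation, $\Pi^G$ is a Gaussian probability measure. If $G$ is redefined as $n$ times its covariance, and $R$ and $Z$ are redefined accordingly, then (2.6) and Lemmas 2.3 and 2.5 remain valid.*

*Proof.* Within this proof, $G$ and $R$ keep their original meaning. The symmetric form $B(w,w')=n\int w\,Rw'\,d\mu$ satisfies

$$B(w,w)=\min_{f\in\mathbb H}\big\{\|f\|_{\mathbb H}^2+n\|f-w\|_\mu^2\big\}.$$

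The choice $f=\varphi_c*w_0$ gives $B(w_0,w_0)\lesssim n\varepsilon^2$. Since $|\int f\,d\mu|\lesssim c^{d/2}\|f\|_{\mathbb H}$, distinguishing whether $\int f\,d\mu\ge1/2$ gives $B(1,1)\gtrsim c^{-d}$.

Put $e=R1/\sqrt{B(1,1)}$. Integrating out the intercept shows that (2.6) holds with $G(x,y)$ replaced by $G(x,y)+ne(x)e(y)$. The function $e$ satisfies (2.8) with $A=n^{-1/2}$. Summing (2.3) over all cubes of one dyadic side of order $c$, and applying the Cauchy–Schwarz inequality for $B$, we obtain

$$n\Big|\int e\,d\zeta\Big|\preccurlyeq c^{-d/2},\qquad n\Big|\int ew_0\,d\mu\Big|\le B(w_0,w_0)^{1/2}\lesssim\sqrt n\,\varepsilon .$$

The additional terms therefore obey the bounds of Lemma 2.3. At the points of Lemma 2.5 we have $|e(x)|\lesssim n^{-1/2-\kappa}$, so they are absorbed in the remainders. The new $R1$ is zero. □

### 2.4. Maxima

The following lemma is a triangular array version of the limit theorem of Bickel and Rosenblatt [1]. For $\tau>0$, let $z_n(\tau)$ be the large solution of

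$$2|J|h^{-d}(d+2)^{-d/2}(2\pi)^{-(d+1)/2}z^{d-1}e^{-z^2/2}=\tau.$$

Then

$$z_n(\tau)^2\sim2d\log(1/c),\qquad z_n(\tau')^2-z_n(\tau)^2\to2\log(\tau/\tau').\tag{2.9}$$

**Lemma 2.7.** *Fix $j\in\{1,2\}$ and $C\ge3$. Let $X$ be a centered Gaussian vector with unit variances, indexed by a grid of mesh $(\log n)^{-C}$ in $J/h$. Suppose that its correlations are $r(s,t)=\varrho_s(s-t)+O(n^{-\kappa})$, where $\varrho_s$ is the characteristic function of the density proportional to $m_{\omega(hs)}^j$. Then*

$$\Pr\big(\max|X|\le z_n(\tau)\big)\to e^{-\tau}.$$

*Proof.* Write $z=z_n(\tau)$. For the stationary field with covariance $\exp(-b|t|^2/2)$, the maximum over a fixed cube $I$ exceeds $z$ with probability asymptotic to

$$|I|\,b^{d/2}(2\pi)^{-(d+1)/2}z^{d-1}e^{-z^2/2}$$

([17], Theorem 7.1). The same holds for its maximum over our grid. Indeed, Borell's inequality for the gradient shows that the two maxima differ by more than $z^{-2}$ with probability $o(e^{-z^2})$.

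Convergence of moments gives

$$1-\varrho_s(t)=(1+o(1))\frac{|t|^2}{2(d+2)}+O(|t|^4).$$

On the grid in a cube of small fixed side $a$, the correlations therefore lie between those of two fields of the above type, with $b$ close to $1/(d+2)$. The probability that $X$ exceeds $z$ at one point of this cube and is below $-z$ at another is $\preccurlyeq e^{-z^2}$. By Slepian's inequality, $\max|X|$ over the cube exceeds $z$ with probability

$$\big(1+O(a^2)+o(1)\big)\,\tau a^dh^d/|J|.\tag{2.10}$$

Fill $J/h$ with cubes of side $a$, separated by corridors of width $a^2$. Apply (2.10) to cubes of side $a^2$ covering the remaining region. An exceedance there has probability $O(a)+o(1)$.

By the normal comparison inequality ([16], Lemma 11.1.2), making the separated cubes independent changes the probability of no exceedance by at most a multiple of

$$\sum\frac{|r(s,t)|}{\sqrt{1-r(s,t)^2}}\exp\Big(-\frac{z^2}{1+|r(s,t)|}\Big).$$

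The sum runs over pairs in different cubes. For these, $|r|\le1-\delta$ with $\delta=\delta(a)>0$, because $\varrho_s$ converges uniformly to the characteristic function of the uniform law on the ball.

Pairs with $|s-t|\le h^{-\iota}$ contribute $\preccurlyeq h^{-d-d\iota+2d/(2-\delta)}$, which tends to zero for small $\iota>0$. For all other pairs $|r|\le n^{-\kappa}$ by Lemma 2.4(i), and their contribution is $\preccurlyeq n^{-\kappa}$. Now multiply the probabilities given by (2.10), let $n\to\infty$, and then let $a\to0$. □

## 3. Posterior distributions

All theorems in this section hold in each of the three models. We denote the posterior by $\Pi_n$, its mean by $\hat w$ and its pointwise standard deviation by $\hat\sigma$. Probabilities and expectations under $w_0$ are denoted by $\mathbb P_0$ and $\mathbb E_0$.

### 3.1. Gaussian approximation

We use a synchronous coupling of Langevin diffusions, a device also used for bounds on the $L_\infty$-transport distance in [14].

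**Lemma 3.1.** *Let $\Gamma$ be a Gaussian measure on $C(D)$ with covariance $\Sigma$, and let $V(u)=\int H(x,u(x))\,d\rho(x)$. Assume that $H(\cdot,0)$ is bounded and that $H'=\partial_uH$ is bounded and Lipschitz in $u$, uniformly in $x$. Then $\Gamma$ and the probability measure proportional to $e^{-V}\Gamma$ can be coupled so that their uniform distance is almost surely at most*

$$\sup|H'|\;\sup_{x\in D}\int|\Sigma(x,y)|\,d\rho(y).$$

*Proof.* Represent $\Gamma$ by its mean plus an almost surely uniformly convergent series $\sum_j\xi_je_j$ with independent standard normal coefficients. First truncate the series at $N$ terms, and call the resulting covariance $\Sigma_N$. On the coefficient space, run

$$d\xi=-\xi\,dt-\nabla_\xi V\,dt+\sqrt2\,d\mathcal B,\qquad d\xi'=-\xi'\,dt+\sqrt2\,d\mathcal B$$

with the same Brownian motion $\mathcal B$. Start them in their invariant laws, which are the weighted and the unweighted Gaussian law. The corresponding functions satisfy

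$$u_t-u_t'=e^{-t}(u_0-u_0')-\int_0^te^{-(t-s)}\int\Sigma_N(\cdot,y)H'(y,u_s(y))\,d\rho(y)\,ds .$$

A weak limit point as $t\to\infty$ is the required coupling for the truncated series.

As $N\to\infty$, we have $\Sigma_N\to\Sigma$ uniformly by Dini's theorem. Both marginals converge weakly, because $V$ is continuous and grows at most linearly in $\|u\|_D$. The couplings are therefore tight, and any limit point proves the lemma. □

**Theorem 3.2.** *There is a constant $C$ such that the following holds on $E_n$, simultaneously for all $c$ satisfying (1.1). One can couple $w\sim\Pi_n$ and $u^G\sim\Pi^G$ so that*

$$\|w-u^G\|_D\le(\log n)^C(\varepsilon^2+n^{-1/2}),$$

*both outside an event of negligible probability and in root mean square. Moreover, $\Pi_n(\|w-w_0\|_D>(\log n)^C\varepsilon)$ is negligible.*

*Proof.* Let $\mathbb B_t=\{u:\|u-w_0\|_D\le t\}$. By (2.6), Lemma 2.3 and the inequalities of Dudley and Borell, $\Pi^G(\mathbb B_{\delta/4}^c)$ is negligible for $\delta=(\log n)^{C_0}\varepsilon$ with $C_0$ large.

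Keep $F(x,v)$ unchanged for $|v|\le\delta$, and continue it linearly outside this interval with a continuous derivative. Let $\tilde\Pi$ be the probability measure obtained from (2.1) with this modification. The modified derivative is $O(\delta^2)$. By Lemmas 3.1 and 2.3, $\tilde\Pi$ and $\Pi^G$ can be coupled at distance $\preccurlyeq\delta^2$. This distance is eventually less than $\delta/4$, so $\tilde\Pi(\mathbb B_{\delta/2}^c)$ is negligible.

The posterior of $u$ and $\tilde\Pi$ have the same conditional law on $\mathbb B_\delta$. With $\Phi(t)=\log\Pi_n(u\in\mathbb B_t)$, it follows that $\Phi(\delta)-\Phi(\delta/2)$ is negligible. The posterior of $u$ is log-concave, since Gaussian measures are log-concave [3] and $\psi$ is convex. Thus $\Phi$ is concave, and

$$0\le\Phi(n^3)-\Phi(\delta)\le\frac{2n^3}{\delta}\big(\Phi(\delta)-\Phi(\delta/2)\big)$$

is negligible as well.

It remains to control the far tail. Under the prior, $\Pr(\|W_{\cdot/c}\|_D>t)\le e^{-t^2/8}$ for $t\ge\log n$. On $E_n$, the likelihood of the original model at a path $f$ is at most $e^{2n\|f\|_D}$. It is at least $e^{-Cn\log^2n}$ when $\|f\|_D\le\log n$. Hence the posterior probability that the path has norm greater than $t$ is at most $e^{-t^2/16}$ for $t\ge n^2$. In density estimation we also have $\|u\|_D\le2\|f\|_D+|\log(U/n)|$. The last term is $\preccurlyeq n^{-1/2}$, both in every moment and outside an event of negligible probability.

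So $\Phi(n^3)$ is negligible, and therefore so is $\Phi(\delta)$. The posterior of $u$ is thus at negligible total variation distance from $\tilde\Pi$. This gives the coupling and the contraction statement. The tail bound makes the fourth moments polynomial in $n$, which gives the root mean square statement. □

In particular, if $c$ equals $n^{-1/(2\alpha+d)}$ up to logarithmic factors, the posterior contracts uniformly on all of $D$ at the rate $n^{-\alpha/(2\alpha+d)}$, up to such factors.

For $x\in J$, define

$$b(x)=q_{\omega(x),h}*w_0(x)-w_0(x),\qquad \xi(x)=\omega(x)^{-1}q_{\omega(x),h}*\zeta(x).$$

Theorem 3.2 and Lemma 2.5 give, on $E_n$ and uniformly on $J$,

$$\hat w-w_0=b+\xi+O(n^{-\kappa}\varepsilon),\qquad w-\hat w=Z+O(n^{-\kappa}\varepsilon),\qquad \hat\sigma=\operatorname{sd}Z+O(n^{-\kappa}\varepsilon).\tag{3.1}$$

The middle relation holds outside an event of negligible probability under the coupling. With $q=q_{\omega(x)}$, we also have, for $x,y\in J$,

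$$\begin{aligned}\operatorname{cov}(Z(x),Z(y))&=\frac{q((x-y)/h)+O(n^{-\kappa})}{n\omega(x)h^d},\\ \operatorname{cov}_0(\xi(x),\xi(y))&=\frac{q*q((x-y)/h)+O(n^{-\kappa})}{n\omega(x)h^d}.\end{aligned}\tag{3.2}$$

The first formula is Lemma 2.5. For the second, note that $\int f\,d\zeta$ and $\int f'\,d\zeta$ have covariance $n^{-1}\int_D ff'\omega$, less $n^{-1}\int_D f\omega\int_D f'\omega$ in density estimation. The subtracted term is $\preccurlyeq1/n$. If $|x-y|\le\sqrt c$, Lemma 2.4(i) allows us to replace every value of $\omega$ by $\omega(x)$. Otherwise the main terms on both sides are negligible.

### 3.2. Uniform contraction rates

**Theorem 3.3.** *Let $c=c_n$ satisfy (1.1), and put $r_n=L_nh^\alpha+\sqrt{\log n/(nh^d)}$. For $A$ large enough,*

$$\sup_{w_0}\mathbb E_0\Pi_n\big(\|w-w_0\|_J>Ar_n\big)\to0,\qquad \inf_{w_0}\mathbb E_0\Pi_n\big(\|w-w_0\|_J\le r_n/A\big)\to0,$$

*where $w_0$ ranges over the Hölder ball.*

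*Proof.* Apply Bernstein's inequality on a net of polynomial size in $(x,c,\omega)$. With probability tending to one, simultaneously in $c$,

$$\|\xi\|_J\lesssim\sqrt{\log n/(nh^d)}.\tag{3.3}$$

By (3.2) and Lemma 2.3, the same bound holds for $Z$ with conditional probability tending to one, uniformly in $c$. The upper bound now follows from (3.1) and Lemma 2.4(iv).

Suppose that the second term of $r_n$ is the larger one. Lemma 2.7 shows that $\|Z\|_J\gtrsim r_n$ with probability tending to one. Anderson's inequality extends this to any deterministic shift of $Z$, which gives the lower bound.

Otherwise, fix $x_0\in J$ and let $q$ be the kernel at $x_0$ for the true function zero. The function $f=\varphi_{1/8}*\operatorname{sign}q$ has bounded derivatives of every order. Since $m$ and its derivatives are exponentially small in $\ell$ for $|\lambda|\ge2$, we have $\|\varphi_{1/8}*q-q\|_1\to0$. Consequently

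$$q*f(0)-f(0)=\|q\|_1+O(1).$$

Take $w_0=a_0h^\alpha f((\cdot-x_0)/h)$ on $D$, with $a_0>0$ small enough for membership of the Hölder ball. In density estimation, subtract the normalizing constant, which is $O(h^\alpha)$. The value $\omega(x_0)$ changes by $O(h^\alpha)$. By Lemma 2.4(i), this change, the normalization and the choice of extension affect the bias by $o(h^\alpha)$. Hence

$$b(x_0)\gtrsim L_nh^\alpha.\tag{3.4}$$

Both $\xi(x_0)$ and $Z(x_0)$ are of order $(nh^d)^{-1/2}=o(r_n)$ in probability, so (3.1) completes the proof. □

The smallest possible order of $r_n$ is $L_n^{d/(2\alpha+d)}(\log n/n)^{\alpha/(2\alpha+d)}$. The second factor is the minimax rate.

### 3.3. Credible intervals and bands

Let $\mathbb S$ be the centered stationary Gaussian process whose spectral measure is the uniform distribution on the unit ball. Put

$$s_n(x)^2=\frac{V_d}{(2\pi)^d\,n\,\omega(x)h^d}.$$

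For $\gamma\in(0,1)$, consider the credible interval $\hat w(x)\pm z_{\gamma/2}\hat\sigma(x)$, where $z_{\gamma/2}$ is the upper $\gamma/2$-quantile of the standard normal law.

**Theorem 3.4.** *Fix $x\in(0,1)^d$ and let $c=c_n$ satisfy (1.1). Suppose that $nh^{2\alpha+d}L_n^2\to0$. Then the posterior law of the first process below, in probability, and the sampling law of the second converge weakly to the law of $\mathbb S$, in the topology of locally uniform convergence:*

$$t\mapsto\frac{(w-\hat w)(x+ht)}{s_n(x)},\qquad t\mapsto\frac{(\hat w-w_0)(x+ht)}{s_n(x)}.$$

*The credibility and the coverage of the interval both tend to $1-\gamma$, uniformly over the Hölder ball. If instead $nh^{2\alpha+d}L_n^2\to\infty$, the infimum of the coverage over the ball tends to zero.*

*Proof.* Choose $J$ with $x$ in its interior. Under the first assumption $\varepsilon\preccurlyeq s_n(x)$. Thus $b$ and the remainders in (3.1) are $o(s_n(x))$, and $\hat\sigma(x)/s_n(x)\to1$. By (3.2), both normalized covariance functions converge to that of $\mathbb S$.

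For the Gaussian process $Z(x+ht)/s_n(x)$, the variance of an increment is $O(|s-t|^2+n^{-\kappa})$ by (3.2), and $\preccurlyeq|s-t|^2$ by Lemma 2.3. It is therefore $O(|s-t|)$ on bounded sets, which gives tightness.

For the second process, Lemma 2.5 allows us to use the single value $\omega=\omega(x)$ at all points $x+ht$. The process is then a normalized sum of independent smooth functions. Its finite-dimensional laws converge by Lindeberg's theorem, since $nh^d\to\infty$. Its derivatives of each order have bounded variance, because the derivatives of $q$ are bounded in $L_2$. The Sobolev embedding gives tightness. The assertions about the interval follow on taking $t=0$.

Under the second assumption, use the truth constructed for (3.4) with $x_0=x$. Its bias dominates $\xi(x)$, $\hat\sigma(x)$ and the remainder in (3.1). □

Let $\hat z$ be the posterior $(1-\gamma)$-quantile of $\|(w-\hat w)/\hat\sigma\|_J$. The credible band is

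$$\mathcal C_n=\{w:|w(x)-\hat w(x)|\le\hat z\,\hat\sigma(x)\text{ for all }x\in J\}.$$

**Theorem 3.5.** *Let $c_n=n^{-\theta+o(1)}$ with $0<\theta<1/d$, and suppose that $nh^{2\alpha+d}L_n^2\log n\to0$. Then $\mathbb P_0(w_0\in\mathcal C_n)$ tends to the limit (1.3), uniformly over the Hölder ball.*

*Proof.* The bias and the remainders in (3.1) are now $o(s_n/\sqrt{\log n})$. By Lemma 2.3, restricting the standardized suprema of $Z$ and $G\zeta$ to a grid of mesh $h(\log n)^{-C}$ changes them by $o_P(1/\sqrt{\log n})$, provided $C$ is large. In view of (2.9), errors of this size do not affect the limits below.

Define $\tau$ by $e^{-\tau}=1-\gamma$. Lemma 2.7 with $j=1$, together with (3.2), gives

$$\hat z^2=z_n(\tau)^2+o_P(1).$$

On the grid, $X_n=\xi/\operatorname{sd}_0\xi$ has the form $n^{-1/2}\sum_iT_i$ for i.i.d. centered vectors $T_i$ of dimension $p\le n$. For a suitable $B_n\asymp h^{-d/2}$, their coordinates satisfy

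$$\mathbb ET_{ij}^2=1,\qquad \mathbb E|T_{ij}|^3\le B_n,\qquad \mathbb ET_{ij}^4\le B_n^2,\qquad \mathbb Ee^{|T_{ij}|/B_n}\le2.$$

Under these conditions, Proposition 2.1 of [6] compares $X_n$ with the Gaussian vector having the same covariance. Their probabilities of any rectangle differ by at most a multiple of $(B_n^2\log^7(pn)/n)^{1/6}$, which tends to zero. Lemma 2.7 with $j=2$ therefore gives

$$\mathbb P_0\big(\max|X_n|\le z_n(\tau')\big)\to e^{-\tau'},\qquad\tau'>0.$$

By (3.2) and Lemma 2.4(iii), $\hat\sigma^2/\operatorname{var}_0\xi=1+d/(2\ell)+o(1/\ell)$ uniformly on $J$. Thus the band covers $w_0$ precisely when

$$\max X_n^2\le z_n(\tau)^2\Big(1+\frac d{2\ell}\Big)+o_P(1)=z_n(\tau)^2+\frac{d^2\theta}{1-d\theta}+o_P(1).$$

By (2.9), the right side equals $z_n(\tau')^2+o_P(1)$ for $\tau'=\tau\exp(-d^2\theta/(2-2d\theta))$. □

For $d=1$ and the choice $c_n=(\log^2n/n)^{1/(2\alpha+1)}$ of [20], we have $nh^{2\alpha+1}\asymp(\log n)^{3/2-\alpha}$. This gives the thresholds stated in the introduction. At $\alpha=3/2$, uniform coverage of the intervals fails because of the factor $L_n$.

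### 3.4. Random rescaling

Let $\hat c$ maximize the marginal likelihood over the range (1.1). Alternatively, give $c$ a hyperprior on this range that assigns mass at least $\exp(-Cc^{-d})$ to every subinterval $[c/2,c]$. A gamma prior on $c^{-d}$ as in [21], restricted to the range, is an example.

Adaptive confidence bands require a restriction on the truth. We use an $L_2$-version of the self-similarity condition of [11]. For a fixed closed cube $J_0$ in the interior of $J$, assume that

$$\|w_0-\varphi_t*w_0\|_{L_2(J_0)}\ge t^\alpha/M,\qquad0<t\le1/M.\tag{3.5}$$

For noninteger $\alpha$ and large $M$, the function $\sum_j2^{-j\alpha}\cos(2^jx_1)$ is an example. Put $h_*=(\log n/n)^{1/(2\alpha+d)}$.

**Theorem 3.6.** *Suppose that $\eta<1/(2\alpha+d)<1/d-\eta$. There is a constant $A$ such that the following hold, uniformly over the functions in the Hölder ball that satisfy (3.5).*

(i) *With probability tending to one, $h_*/A\le h(\hat c)\le Ah_*$. The hierarchical posterior probability of $\{h_*/A\le h(c)\le Ah_*\}$ tends to one in probability.*

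(ii) *The empirical and the hierarchical Bayes posteriors both contract in $\|\cdot\|_J$ at the rate $L_nh_*^\alpha$.*

(iii) *With probability tending to one, the empirical Bayes band has width of exact order $h_*^\alpha$ throughout $J$, and it contains $w_0$ after inflation by the factor $AL_n$. Also, with probability tending to one,*

$$\int_J\Big(\frac{\hat w-w_0}{\hat\sigma}\Big)^2\ge\frac{\log n}A.$$

*Proof.* Let $\Lambda(c)$ be the marginal likelihood divided by the likelihood at $w_0$. We prove that, with probability tending to one, simultaneously in $c$,

$$-\log\Lambda(c)\asymp h^{-d}\log n+nh^{2\alpha}.\tag{3.6}$$

By the proof of Theorem 3.2, both the integral of (2.1) and its Gaussian counterpart may be restricted to $\mathbb B_\delta$, at the cost of a factor $1+o(1)$. On this ball the term involving $F$ is $O(n\delta^3)=o(h^{-d}+nh^{2\alpha})$. Gaussian integration therefore gives

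$$-2\log\Lambda(c)=\mathcal D(c)+\mathcal M(c)+o(h^{-d}+nh^{2\alpha}).$$

Here $\mathcal D(c)=\sum_j\log(1+n\lambda_j)$, for the eigenvalues $\lambda_j$ of $K$ on $L_2(\mu)$, and

$$\mathcal M(c)=\min_{u=f+a}\Big\{\|f\|_{\mathbb H}^2+n\|u-w_0\|_\mu^2-2n\int(u-w_0)\,d\zeta\Big\}.$$

The intercept $a$ is zero except in density estimation. There its integration contributes a further $O(\log n)$, which is included in the remainder.

*The determinant.* The function $N_t=\sum_jt\lambda_j/(1+t\lambda_j)$ is increasing and at most $t$, and $\mathcal D(c)=\int_0^nN_t\,dt/t$. For the kernel without intercept, $N_n=\int G(x,x)\,d\mu(x)$. This is of order $h^{-d}$, by Lemma 2.5 in the interior and Lemma 2.3 in the boundary layer of width $2\sqrt c$.

These estimates of $G$ apply equally with $t=n^{1-d\eta/2}$ in place of $n$ and the same $\mu$, since $\log(tc^d)\ge\ell/2$. Thus $N_t\asymp h^{-d}$ as well, and $\mathcal D(c)\asymp h^{-d}\log n$.

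*The approximation term.* Let $B(c)$ be the minimum defining $\mathcal M(c)$ when $\zeta$ is replaced by zero. It is attained at $u=w_0-Rw_0$. For $f=\varphi_h*w_0$, split (2.4) at $|\lambda|=1/c$. This gives $\|f\|_{\mathbb H}^2\lesssim c^{-d}+ne^{-3\ell/4}c^{2\alpha}$, and so $B(c)\lesssim c^{-d}+nh^{2\alpha}$.

For a lower bound, let $u=f+a$ with $\|f\|_{\mathbb H}+|a|\le n^C$. Put $t=h/A_0$ with $A_0$ large. Then

$$\|u-\varphi_t*u\|_{\mathbb R^d}\lesssim n^C\,S\big(|\lambda|>1/(4t)\big)^{1/2}=o(h^\alpha).$$

Combining (3.5) with Young's inequality and the rapid decay of $\varphi$, we obtain

$$\|u-w_0\|_{L_2(J)}\gtrsim h^\alpha.\tag{3.7}$$

By (2.2) and (2.8), $\|Rw_0\|_\mu^2=\int_D(Rw_0)^2\omega+O(n^{-\kappa}\varepsilon^2)$. Hence

$$B(c)\ge n\|Rw_0\|_\mu^2\gtrsim nh^{2\alpha}-o(h^{-d}).$$

*The noise terms.* In regression and classification, condition on a design satisfying (2.2). The variable $T(c)=n\int Rw_0\,d\zeta$ is centered with variance at most $B(c)$.

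The variable $Q(c)=n\iint G\,d\zeta\,d\zeta$ is the square norm of a sum of $n$ independent centered vectors in a Hilbert space. Their second moments sum to $O(h^{-d})$, and their fourth moments sum to $\preccurlyeq c^{-2d}/n$. Therefore $\mathbb EQ(c)^2\lesssim h^{-2d}$.

There are $O(\log n)$ dyadic values of $c$ in the range (1.1) enlarged by a factor two. By Chebyshev's inequality, with probability tending to one they all satisfy

$$|T(c)|\le B(c)^{1/2}\log n,\qquad Q(c)\le h^{-d}(\log n)^{3/4}.$$

For general $c$, take neighbouring dyadic values $c'\le c\le c''$. By (2.4), decreasing the length scale by a factor of at most two increases $\|f\|_{\mathbb H}^2$ by a factor of at most $2^d$. Completing the square gives

$$2^{-d}B(c')+2T(c')-2^dQ(c')\le\mathcal M(c)\le2^dB(c'')+2T(c'').$$

Together, these estimates prove (3.6).

The right side of (3.6) is of order $h_*^{-d}\log n$ on an interval $[c_*/2,c_*]$ with $h(c_*)=h_*$. Outside $[h_*/A,Ah_*]$ it is at least $A^{d\wedge2\alpha}h_*^{-d}\log n$. Since the hyperprior gives this interval mass at least $\exp(-Ch_*^{-d})$, assertion (i) follows.

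The upper bound of Theorem 3.3 was proved simultaneously in $c$, so (i) implies (ii). When $h\asymp h_*$, relations (3.1), (3.2) and Lemma 2.7 give $\hat\sigma\asymp(nh^d)^{-1/2}$ and $\hat z\asymp\sqrt{\log n}$, uniformly on $E_n$. The width of the band is thus of order $h_*^\alpha$. By (3.1), (3.3) and Lemma 2.4(iv), $\|\hat w-w_0\|_J\lesssim L_nh_*^\alpha$, which gives coverage after inflation. The last assertion follows from (3.7), applied to the mean of $\Pi^G$, and Theorem 3.2. □
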